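\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\br}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\tg}{\tilde\gamma}

\title{An Inexact Variable Metric Method for Convex Minimization\\
with $\Ot(n)$ Gradients and $\Ot(n^{2.55})$ Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for convex minimization whose global rate does not depend on conditioning keep a dense $n\times n$ metric and apply it at every iteration. About $n$ iterations are unavoidable, so the published complexity bounds are at least cubic in $n$. We give a randomized variable metric method that minimizes any Lipschitz convex function over a ball, to relative accuracy $\epsilon$, with $\Ot(n)$ function and subgradient evaluations and $\Ot(n^{2.55})$ further arithmetic operations. Here $\Ot$ hides powers of $\log(n/\epsilon)$. The total work is that of $\Ot(\sqrt n)$ matrix updates of rank $\sqrt n$. Between two updates the steps are computed inexactly, from a small $\ell_1$-regularized subproblem and a recycled pool of random vectors.
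\end{abstract}

\section{Introduction}

We consider the convex problem
\begin{equation}\label{prob}
F^*=\min\{F(x):\ x\in\br^n,\ \|x\|\le R\}.
\end{equation}
At any feasible point an oracle returns $F(x)$ and a subgradient of Euclidean norm at most $G$. A leading example is the composite objective $F=f+\lambda\|\cdot\|_1$, where $\nabla f$ has Lipschitz constant $L(f)$. There one can take $G=\|\nabla f(0)\|+L(f)R+\lambda\sqrt n$.

Scheinberg and Tang \cite{ST} studied composite problems in order to obtain the benefit of curvature information without the cost of dense linear algebra. Their method uses a diagonal plus low-rank metric and solves its subproblems inexactly by a randomized procedure. The global rate they prove is sublinear, and its constant grows with the condition number of the metric. This leaves the underlying question open: \emph{how little work per gradient suffices for a global rate that does not depend on conditioning?}

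Cutting plane methods have such a rate. They need $\Ot(n)$ oracle calls, which is optimal up to logarithmic factors once the relative accuracy is below $n^{-1/2}$ \cite{NY}. Their cost per call has been reduced to $O(n^2)$ \cite{Vaidya,LSW,JLSW}. This is the cost of applying a dense metric to one vector, and also the cost of a BFGS iteration. We show that one can go well below it.

Let $\Mcal(n)\ge n^2$ bound the cost of a matrix product whose three dimensions are $n$, $n$ and $\lceil\sqrt n\rceil$, in any order. Le Gall and Urrutia \cite{LGU} proved a bound that gives $\Mcal(n)=O(n^{2.05})$. We count arithmetic operations, comparisons, square roots and standard normal samples at unit cost, and we do not analyze rounding errors.

\begin{theorem}\label{th:main}
Let $0<\epsilon\le1/2$. There is a randomized algorithm that, with probability at least $1-\epsilon/n$, finds a feasible point of \eqref{prob} with $F(x)\le F^*+\epsilon GR$. It uses $\Ot(n)$ oracle calls and
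\[
\Ot\big(\sqrt n\,\Mcal(n)\big)=\Ot(n^{2.55})
\]
other operations.
\end{theorem}

No smoothness, strong convexity or eigenvalue bound is assumed. The amortized work per gradient is $\Ot(n^{1.55})$. Square matrix multiplication with exponent $\omega$ gives the total $\Ot(n^{(3+\omega)/2})$, so Strassen's algorithm already makes the method subcubic. The method is organized as follows.
\begin{itemize}
\item It runs in epochs of about $\sqrt n$ rounds. A metric $H$ receives one low-rank update per epoch.
\item In each round, a subproblem in $\Ot(\sqrt n)$ variables yields a trial point $\hat w$.
\item The oracle is not called at $\hat w$. It is called at random points near $(1-\beta)\mu+\beta\hat w$, where $\mu$ is the current iterate and $\beta=n^{-1/2}$.
\item In most rounds, either some answer gives a new cut for the subproblem, or the answers certify sufficient decrease and $\mu$ takes the short step.
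\end{itemize}

The proof of Theorem \ref{th:main} has three main parts.
\begin{enumerate}
\item We give an outer scheme that absorbs a whole batch of cuts by linear algebra alone. It can absorb only $\Ot(n)$ cuts and needs only $\Ot(\sqrt n)$ accepted steps (Lemmas \ref{lem:outer} and \ref{lem:descent}).
\item We show that suitable batches come from a sketched subproblem, whose solution moves by only $\Ot(\sqrt j)$ in any $j$ rounds (Lemma \ref{lem:inner}).
\item We convert these solutions into trial points at an amortized cost of $\Ot(n^{1.5})$ each. The conversion error is large in norm but Gaussian. Since $\beta$ is small, the oracle learns too little about this error to align its answers with it (Lemma \ref{lem:random}).
\end{enumerate}

We now compare with earlier work. Global bounds for quasi-Newton methods on convex problems have improved since \cite{ST}. Ding et al.\ \cite{DJYZ} give sublinear bounds for classical BFGS. For functions with Lipschitz Hessian, Jiang and Mokhtari \cite{JM} went beyond the accelerated gradient rate, and Mokhtari and Patitucci \cite{MP} reach $O(\min\{k^{-2},nk^{-3}\})$ after $k$ iterations. All these bounds are polynomial in $1/\epsilon$.

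Among methods with logarithmic dependence on $\epsilon$, Vaidya's \cite{Vaidya} takes $\Ot(n^{\omega+1})$ operations. Lee, Sidford and Wong \cite{LSW} obtained $\Ot(n^3)$, and Jiang, Lee, Song and Wong \cite{JLSW} obtained $O(n^3\log(n/\epsilon))$. A deterministic method with quadratic work per iteration appeared recently \cite{Quad}. It is conjectured in \cite[Conjecture 1.7]{JLSW} that cubic time is necessary to find a point in a convex set given by a separation oracle. Theorem \ref{th:main} shows that no such barrier holds for convex minimization. It does not settle the conjecture itself, because our sufficient decrease test uses function values.

Several of our tools are borrowed. A metric built from outer products of subgradients goes back to Shor \cite{Shor}; we use no secant equation. The subproblem is a variant of the combined volumetric and logarithmic barriers of \cite{Vaidya,LSW}. Calling the oracle at an average of trial points follows \cite{NS,Cutkosky}, and the perturbation of the query points is a form of randomized smoothing \cite{DBW}. Replacing a step by a random estimate of it is inspired by \cite{CLS}. The dyadic arrangement of the estimates comes from private counting \cite{DNPR,CSS}.

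Section \ref{sec:frame} describes the outer scheme, and Section \ref{sec:basic} contains the assumptions and standard facts. The outer scheme is analyzed in Section \ref{sec:conv}. Section \ref{sec:sub} treats the subproblem and the random trial points. Section \ref{sec:alg} gives the implementation and completes the proof of Theorem \ref{th:main}.

\section{Basic algorithmic framework}\label{sec:frame}

The method looks for a point with $F(x)\le\epsilon$, where $F$ is convex on all of $\br^n$, and stops as soon as it queries one. Section \ref{sec:basic} reduces \eqref{prob} to this task. The parameters are
\begin{equation}\label{eq:param}
\begin{gathered}
L=\lceil\log(n/\epsilon)\rceil,\quad t=\lceil\sqrt n\rceil,\quad \beta=n^{-1/2},\quad \eta=\tfrac1{100},\quad \rho=\eta\beta/5,\\
\kappa=L^{-5},\quad \nu=36\kappa^2,\quad h=\kappa/L^2,\quad K=L^{19},\\
W=\sqrt t/h,\quad p=tL^{20},\quad N=ptL^{13}.
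\end{gathered}
\end{equation}
We have not tried to reduce the powers of $L$.

A query at $x$ gives a subgradient $\gamma_x$ and the minorant $\ell_x(x')=F(x)+\gamma_x^T(x'-x)$. A \emph{cut} is a pair $(a,b)$ such that $x'\mapsto a^Tx'-b$ is a positive multiple of some $\ell_x$.

The method stores rows $(a_i,b_i)$, $i=1,\dots,m$, which form $A\in\br^{m\times n}$ and $b\in\br^m$. The first $n$ rows are $(e_i,0)$ and the others are cuts. Row $i$ has a multiplier $y_i$, a reference value $\bar y_i$ and a weight $q_i\ge1$. With $Q=\diag(q)$, define
\begin{equation}\label{eq:state}
H=A^TA,\quad U=H^{-1}A^T,\quad \Phi=\sqrt K\,UQ^{1/2},\quad w=U\Big(b+\frac K\nu Q(y-\bar y)\Big).
\end{equation}
We write $u_i$ for the $i$th column of $U$. Note that $UU^T=H^{-1}\preceq I$ and $\Phi\Phi^T\succeq KUU^T$.

A \emph{batch} consists of $k\le t$ cuts $(A',b')$ with multipliers $y'\in\br^k$. For a batch we put
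\[
v=A'^Ty',\qquad H^+=H+A'^TA'.
\]
The batch is \emph{admissible} if
\begin{gather}
y'_j\ge\kappa+a_j'^T(H^+)^{-1}a'_j\quad\text{for all }j,\label{adm1}\\
\|U^Tv\|_\infty\le h,\label{adm2}\\
y'^T(b'-A'w)+\frac{\|\Phi^Tv\|^2}{2\nu}\le\frac32\log\det\big(I+2A'\Phi\Phi^TA'^T\big)-\frac{\kappa^2k}4.\label{adm3}
\end{gather}
Condition \eqref{adm3} says that the cuts either enlarge the metric or combine into a deep cut at $w$. Condition \eqref{adm2} keeps the old multipliers positive.

\begin{algorithm}[ht]
\caption{Variable metric method}\label{alg:outer}
Set $A=I$, $b=y=\bar y=0$, $q=(1,\dots,1)$ and $\mu=0$\;
\While{fewer than $2tL$ trial points have been accepted}{
Run one epoch (Algorithm \ref{alg:epoch}) to obtain a batch\;
If the epoch accepted a trial point $\hat w$, set $\mu\gets(1-\beta)\mu+\beta\hat w$\;
Set $y\gets y-U^Tv$\;
Append the batch. Give each new row $\bar y_i=y_i$, $q_i=1$ and a fixed threshold $h_i=y_i/L^2$\;
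For each $i>n$ with $|y_i-\bar y_i|\ge h_i$, \emph{reset}: $\bar y_i\gets y_i$ and $q_i\gets2q_i$\;
}
Query $L^2$ independent points $\mu+z$ with $z\sim\Ncal(0,\rho^2H^{-1})$\;
\end{algorithm}

\section{Assumptions and preliminary results}\label{sec:basic}

By adding dummy variables we may assume that $n$, and hence $L$, exceeds a large absolute constant. All constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $L\to\infty$. Except in Lemma \ref{lem:reduce}, we work under the following assumption.

\begin{assumption}\label{as}
$F:\br^n\to\br$ is convex and $1$-Lipschitz, and $F(x^*)\le-\epsilon$ for some $x^*$ with $\|x^*\|\le1$.
\end{assumption}

Every cut then satisfies
\begin{equation}\label{eq:valid}
b-a^Tx^*\ge\epsilon\|a\|,
\end{equation}
and $\gamma_x\neq0$ unless the method stops at $x$. Each query point has a density. So $F$ is almost surely differentiable there, and $\gamma_x$ is a function of $x$.

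\begin{lemma}\label{lem:reduce}
To prove Theorem \ref{th:main}, it suffices to find a point with $F(x)\le\epsilon$ under Assumption \ref{as}, within the stated bounds and with failure probability $e^{-\Omega(L^2)}$.
\end{lemma}

\begin{proof}
Normalize \eqref{prob} so that $R=G=1$ and $F(0)=0$. Let $\varphi(x)=\max\{1,\|x\|\}$, $\hat x=x/\varphi(x)$ and $\bar F(x)=\varphi(x)(F(\hat x)+2)$. Then $\bar F=F+2$ on the ball and $\bar F(x)\ge F(\hat x)+2$ everywhere. So it suffices to minimize $\bar F$ over $\br^n$.

Let $\alpha+\gamma^Tx'$ be the linearization of $F+2$ at $\hat x$. Then $0\le\alpha\le4$, and $\bar F(x')\ge\alpha\varphi(x')+\gamma^Tx'$ with equality at $x'=x$. Hence $\bar F$ is convex and $5$-Lipschitz, and one oracle call gives its value and a subgradient.

Apply the assumed method to $\bar F/5-l$, and stop it if it exceeds its budget or breaks down. Success gives a point where $\bar F/5\le l+\epsilon$. Failure shows, with high probability, that $\min\bar F/5>l-\epsilon$. After $O(L)$ bisection steps on $l$ we have minimized $\bar F/5$ to within $3\epsilon$. Finally, replace $\epsilon$ by $\epsilon/15$.
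\end{proof}

We use four standard facts about Gaussian variables.
\begin{itemize}
\item[(G1)] Suppose a Gaussian vector is observed through linear maps, possibly with independent Gaussian noise. Suppose each map depends only on earlier observations and on independent randomness. Then the conditional law of the vector is the Gaussian law obtained by treating the maps as fixed. This follows by induction on the observations; compare \cite{BM}.
\item[(G2)] If $Y$ is a $p'\times d$ standard Gaussian matrix and $d\le p'/L$, then $0.9p'I\preceq Y^TY\preceq1.1p'I$ except with probability $e^{-\Omega(p')}$ \cite{Ver}.
\item[(G3)] If $S'$ has $p\geq L^2$ rows and independent $\Ncal(0,1/p)$ entries, then for fixed $x,x'$ we have $|(S'x)^TS'x'-x^Tx'|\le L\|x\|\|x'\|/\sqrt p$ except with probability $e^{-\Omega(L^2)}$. This is Bernstein's inequality \cite{Ver}.
\item[(G4)] If a set has standard Gaussian measure at least $1/2$, then the points at distance less than $3$ from it have measure at least $0.998$ \cite{Borell}.
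\end{itemize}

\section{Analysis of linear convergence}\label{sec:conv}

\subsection{The number of cuts}

\begin{lemma}\label{lem:outer}
If all batches appended so far are admissible, then
\[
\sum_{i>n}\|a_i\|\le e^{2L},\qquad \sum_i(q_i-1)=O(nL^5),\qquad m=\Ot(n).
\]
\end{lemma}

\begin{proof}
We use induction on the epochs. Before the last batch we have $q_i\le e^{2L}$, so row $i$ has been reset at most $3L$ times. Let $y_i^0\ge\kappa$ be the initial multiplier of a row $i>n$. By \eqref{adm2}, one batch changes $y_i$ by at most $h\le h_i$. So a reset moves $\bar y_i$ by at most $2h_i$. After the last batch we therefore have $|y_i-y_i^0|\le2h_i(3L+1)\le y_i^0/2$, and $y_i\ge\kappa/2$.

Since $A^TU^T=I$, the identity $A^Ty=0$ is preserved. Define
\[
\Omega=b^Ty+\frac K{2\nu}\Big(\sum_iq_i(y_i-\bar y_i)^2+\sum_{i>n}h_i^2(q_i-1)\Big).
\]
Write $b^Ty=y^T(b-Ax^*)$. The first $n$ rows then contribute at least $-\nu/(2K)\ge-1$ to $\Omega$. By \eqref{eq:valid},
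\begin{equation}\label{eq:Olow}
\Omega\ge-1+\frac{\epsilon\kappa}2\sum_{i>n}\|a_i\|+\frac K{2\nu}\sum_{i>n}h_i^2(q_i-1).
\end{equation}

We next bound $\Omega$ from above. Initially $\Omega=0$. A reset changes the sum in parentheses by $q_i(h_i^2-(y_i-\bar y_i)^2)\le0$. By the definition of $w$, lines 5 and 6 of Algorithm \ref{alg:outer} change $\Omega$ by exactly the left side of \eqref{adm3}.

Let $\tau_i=a_i^TH^{-1}a_i$, $\tau_i^+=a_i^T(H^+)^{-1}a_i$ and $V=A'H^{-1}A'^T$. We have
\[
A'\Phi\Phi^TA'^T=K\Big(V+\sum_i(q_i-1)A'u_iu_i^TA'^T\Big).
\]
The Woodbury formula gives $u_i^TA'^T(I+V)^{-1}A'u_i=\tau_i-\tau_i^+$. From $\log(1+2Kx)\le2K\log(1+x)$ and the concavity of $\log\det$, we get
\[
\log\det(I+2A'\Phi\Phi^TA'^T)\le2K\Big(\log\frac{\det H^+}{\det H}+\sum_i(q_i-1)(\tau_i-\tau_i^+)\Big).
\]
Over the epochs $q_i$ never decreases and $\tau_i$ never increases. Summing, with $\tau_i^0$ the value of $\tau_i$ just after row $i$ is appended,
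\begin{equation}\label{eq:Oup}
\Omega\le3K\log\det H+3K\sum_{i>n}(q_i-1)\tau_i^0-\frac{\kappa^2(m-n)}4.
\end{equation}
By \eqref{adm1}, $4\kappa\tau_i^0\le(y_i^0)^2=L^4h_i^2$. Hence $3\tau_i^0\le27\kappa L^4h_i^2/\nu\le h_i^2/(4\nu)$. Combining \eqref{eq:Olow} and \eqref{eq:Oup} yields
\begin{equation}\label{eq:master}
\frac{\epsilon\kappa}2\sum_{i>n}\|a_i\|+\frac{Kh^2}{4\nu}\sum_i(q_i-1)+\frac{\kappa^2(m-n)}4\le1+3K\log\det H.
\end{equation}
With $X=\sum_{i>n}\|a_i\|$ we have $\log\det H\le n\log(1+X^2)$. The first term of \eqref{eq:master} then forces $X\le e^{2L}$. So the right side is $O(KnL)$, and the other two bounds follow because $\nu/h^2=36L^4$.
\end{proof}

\subsection{The decrease at an accepted step}

We measure progress by a quantile of $F$ around $\mu$. Call $(\mu,\Delta,H)$ \emph{safe} if, for every $H'\succeq H$,
\[
P\{F(\mu+z)>\Delta\}\le1/50\qquad\text{when } z\sim\Ncal(0,\rho^2H'^{-1}).
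\]
The triple $(0,2,I)$ is safe, since $F(0)\le1$ and $\E\|z\|^2\le\eta^2/25$.

\begin{lemma}\label{lem:descent}
Let $(\mu,\Delta,H)$ be safe, and let $H^+-H$ be positive semidefinite of rank at most $t$. Let $\hat w$ be any point and $\mu^+=(1-\beta)\mu+\beta\hat w$. Suppose that $x\sim\Ncal(\mu^+,\rho^2H^{-1})$ satisfies
\begin{equation}\label{eq:pass}
\ell_x(\hat w)\le-\eta\|\gamma_x\|_{(H^+)^{-1}}
\end{equation}
with probability at least $1-1/2000$. Then $(\mu^+,(1-\beta)\Delta,H^+)$ is safe.
\end{lemma}

\begin{proof}
Suppose that $x$ satisfies \eqref{eq:pass} and $x=(1-\beta)x'+\beta(\hat w+e)$ with $\|e\|_{H^+}\le\eta$. Then
\begin{equation}\label{eq:pointwise}
F(x)=(1-\beta)\ell_x(x')+\beta\ell_x(\hat w+e)\le(1-\beta)F(x').
\end{equation}

Write $x=\mu^++z_1+z_2$ with independent centered Gaussians $z_1,z_2$, where $z_1$ has covariance $\rho^2(H^+)^{-1}$. The covariance of $z_2$ has rank at most $t$. Let
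\[
\mathcal D=\{z_0:\ P\{F(\mu+z_0+z_2)>\Delta\}\le1/10\}.
\]
By Markov's inequality, $P\{z_1\in\mathcal D\}\ge4/5$. With probability at least $0.99$, $z_1$ has all of the following properties:
\begin{itemize}
\item $\|z_1-z_0\|_{H^+}\le3\rho$ for some $z_0\in\mathcal D$, by (G4);
\item given $z_1$, condition \eqref{eq:pass} fails with probability at most $1/10$, by Markov's inequality;
\item $\|z_1\|_{H^+}\le2\rho\sqrt n$.
\end{itemize}
Fix such a $z_1$, and put
\[
x'=\mu+z_0+\frac{z_2}{1-\beta},\qquad e=z_1+\frac{1-\beta}\beta(z_1-z_0).
\]
Then $x=(1-\beta)x'+\beta(\hat w+e)$ and $\|e\|_{H^+}\le5\rho/\beta=\eta$. By Pinsker's inequality, the laws of $z_2$ and $z_2/(1-\beta)$ differ by $O(\beta\sqrt t)\le1/10$ in total variation. So \eqref{eq:pointwise} gives $F(\mu^++z_1+z_2)\le(1-\beta)\Delta$ with probability at least $0.7$ over $z_2$. In particular this holds for some pair $\pm z_2$, and convexity gives $F(\mu^++z_1)\le(1-\beta)\Delta$.

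We have shown that the failure probability for $H'=H^+$ is at most $1/100$. For $H'\succeq H^+$, write $z_1=z+z'$ with independent centered Gaussians, where $z$ has covariance $\rho^2H'^{-1}$. If $F(\mu^++z)>(1-\beta)\Delta$, then the same holds at one of the points $\mu^++z\pm z'$. So the failure probability at most doubles.
\end{proof}

\section{Analysis of the subproblem with random trial points}\label{sec:sub}

Throughout this section the quantities \eqref{eq:state} are fixed, and all earlier batches are admissible.

\subsection{The sketched subproblem}

Draw $S\in\br^{p\times m}$ with independent $\Ncal(0,\frac3{2p})$ entries. The variable of the subproblem is $\xi=(\theta,\zeta)\in\br^p\times\br^m$. An affine function $\ell$ with gradient $\gamma$ is represented by
\[
\tilde\ell(\xi)=\ell(w)+\tg^T\xi,\qquad\text{where}\quad \tg=(S\Phi^T\gamma,\ WU^T\gamma).
\]
Thus $\theta$ is a sketch of a dense step. The vector $\zeta$ describes a step along a few columns of $U$, and its role is to enforce \eqref{adm2}.

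The subproblem has a working set $\Ical\subseteq\{1,\dots,m\}$. Let $D$ be the coordinate projection that keeps $\theta$ and $\zeta_\Ical$. The subproblem also has a list of minorants $\ell_1,\dots,\ell_k$, with gradients $\gamma_j$, scales $\alpha_j>0$ and slacks $s_j(\xi)=1-\alpha_j\tg_j^T(\xi-\bar\xi_j)$. Where all slacks are positive, define
\begin{gather*}
B(\xi)=I+\sum_j\frac{\alpha_j^2}{s_j(\xi)^2}D\tg_j\tg_j^TD,\qquad
\pi(\xi)=\frac\nu2\|\xi\|^2+\frac{Wh}2\|\zeta\|_1,\\
\Psi(\xi)=\pi(\xi)+\frac12\log\det B(\xi)-\kappa\sum_j\log s_j(\xi).
\end{gather*}
By the Cauchy--Binet formula, $\det B$ is a nonnegative combination of products of the log-convex functions $s_j^{-2}$. Hence $\log\det B$ is convex and $\Psi$ is $\nu$-strongly convex. We call its minimizer the \emph{center}. At the center, put $\|\gamma\|_*^2=\tg^TDB^{-1}D\tg$ and define a batch by
\begin{equation}\label{eq:batch}
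a_j'^Tx-b'_j=\frac{\alpha_j}{s_j}\ell_j(x),\qquad y'_j=\kappa+\sigma_j,\qquad\sigma_j=\|a'_j\|_*^2.
\end{equation}
With $v=A'^Ty'$, the optimality condition for $\Psi$ is $-\tilde v\in\partial\pi(\xi)$. Therefore
\begin{equation}\label{eq:kkt}
\nu\theta=-S\Phi^Tv,\qquad \nu|\zeta_i|=W\max\{0,\ |u_i^Tv|-h/2\}.
\end{equation}

\begin{algorithm}[ht]
\caption{One epoch}\label{alg:epoch}
Draw $S$. Start with $\Ical=\emptyset$, an empty list, the center $\xi=0$ and $\hat w_0=w$\;
\For{$r=1,\dots,t$}{
\eIf{$|u_i^Tv|>h/4$ for some $i\notin\Ical$}{Add one such $i$ to $\Ical$\;}{
Query $L^2$ independent points $x=(1-\beta)\mu+\beta\hat w_{r-1}+z$, $z\sim\Ncal(0,\rho^2H^{-1})$\;
\uIf{$\tilde\ell_x(\xi)\ge-2\eta\|\gamma_x\|_*$ for some query $x$}{Add one such $\ell_x$ to the list, with $\alpha=\kappa/\|\gamma_x\|_*$ and $\bar\xi=\xi$\;}
\uElseIf{$\ell_x(\hat w_{r-1})\le-\eta\|\gamma_x\|_*$ for all the queries}{Accept $\hat w_{r-1}$ and leave the loop\;}
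\Else{The round is \emph{idle}\;}
}
Compute the center $\xi=(\theta_r,\zeta_r)$\;
Compute $\hat w_r$ by Algorithm \ref{alg:trial}; leave the loop if its pool is exhausted\;
}
Return the batch \eqref{eq:batch}\;
\end{algorithm}

Let $E_r\subseteq\br^m$ be the span of the vectors $\Phi^T\gamma_x$ over all queries in rounds $1,\dots,r$, and let $\Pi_r$ be the orthogonal projection onto it. Then $\dim E_r\le tL^2$. Up to the queries of round $r+1$, the method depends on $S$ only through $S\Pi_r$. By (G1), $S$ maps the successive Gram--Schmidt vectors of these spaces to independent Gaussian vectors. By (G2), except with probability $e^{-\Omega(p)}$,
\begin{equation}\label{eq:embed}
\|c\|^2\le\|Sc\|^2\le2\|c\|^2\qquad\text{for all $r$ and all }c\in E_r.
\end{equation}
By the Woodbury formula, $\|\gamma\|_*^2=\min_\lambda\{\|D(\tg-\sum_j\lambda_j\tilde a'_j)\|^2+\|\lambda\|^2\}$. So \eqref{eq:embed} gives, whenever $\Phi^T\gamma\in E_r$,
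\begin{equation}\label{eq:norms}
\|\gamma\|_*^2\ge\min_\lambda\big\{\|\Phi^T(\gamma-A'^T\lambda)\|^2+\|\lambda\|^2\big\}\ge\gamma^T(H^+)^{-1}\gamma.
\end{equation}

An \emph{update} is the addition of an index or of a minorant. The next lemma does not depend on how the trial points are chosen.

\begin{lemma}\label{lem:inner}
As long as \eqref{eq:embed} holds, the following statements are true.
\begin{itemize}
\item[(i)] Two centers that are $j$ updates apart have squared distance $O(jL/\nu)$. Their vectors $v,v'$ satisfy $\|U^T(v-v')\|^2=O(jh^2L^{-14})$.
\item[(ii)] When the list has $k$ minorants, only $O(kL^{-12})$ indices $i$ have had $|u_i^Tv|>h/4$ at some center so far.
\item[(iii)] At every center the batch is admissible and $\|B\|\le e^{O(L)}$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on the updates. Initially the batch is empty and $\min\Psi=0$.

\emph{Proof of (i).} Adding a minorant changes $\Psi$ by
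\begin{equation}\label{eq:incr}
\phi=\frac12\log\Big(1+\frac{\alpha^2}{s^2}\tg^TDB^{-1}D\tg\Big)-\kappa\log s.
\end{equation}
This is at least $-\kappa\log s$ everywhere, and it equals $\frac12\log(1+\kappa^2)$ at the old center. To treat the addition of an index, form $A'$ with the slacks at an arbitrary $\xi$. Then
\begin{equation}\label{eq:gram}
\det B=\det\Big(I+A'\Phi S^TS\Phi^TA'^T+W^2\sum_{i\in\Ical}A'u_iu_i^TA'^T\Big).
\end{equation}
By \eqref{eq:embed}, $A'UU^TA'^T\preceq A'\Phi S^TS\Phi^TA'^T$. So a new index raises $\log\det B(\xi)$ by an amount between $0$ and $\log(1+W^2)=O(L)$. In both cases $\min\Psi$ rises by at most $O(L)$. If the center $\xi'$ comes $j$ updates after $\xi$, strong convexity of the earlier $\Psi$ gives
\begin{equation}\label{eq:move}
\frac\nu2\|\xi'-\xi\|^2\le O(jL)+\kappa\sum_{l\text{ added in between}}\log s_l(\xi').
\end{equation}

When $\ell_l$ was added we had $\|\alpha_lD\tg_l\|^2\le\kappa^2\|B\|\le e^{O(L)}$, by induction. Also $\|\tg_l\|\le(1+W)\|D\tg_l\|$, by \eqref{eq:embed}. Let $X$ be the largest norm of a center so far. Then $\log s_l\le O(L)+\log(1+X)$ at all these centers. Now \eqref{eq:move} with $\xi=0$ gives $X\le e^{O(L)}$, and so the right side of \eqref{eq:move} is $O(jL)$. Finally, by \eqref{eq:kkt} and \eqref{eq:embed},
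\[
\|U^T(v-v')\|^2\le\nu^2\|\theta-\theta'\|^2/K=O(jL\nu/K)=O(jh^2L^{-14}).
\]

\emph{Proof of (ii).} We use the Rademacher--Menshov argument. There have been $J=k+|\Ical|$ updates. Each $v$ so far is a sum of $O(L)$ increments over dyadic subintervals of $[0,J]$, and all such subintervals have total length $O(JL)$. By (i) and the Cauchy--Schwarz inequality,
\[
\sum_i\max_v(u_i^Tv)^2=O(Jh^2L^{-12}).
\]
So $O(JL^{-12})$ indices have exceeded $h/4$. They include all of $\Ical$, and therefore $J\le2k$.

\emph{A new minorant raises $\min\Psi$ by at least $\kappa^2/3$.} Let $\xi$ be the old center, $B=B(\xi)$ and $\Psi^+=\Psi+\phi$. At $\xi$ we have $|u_i^Tv|\le h/4$ for all $i\notin\Ical$, and by (i) these numbers change by $o(h)$. By \eqref{eq:kkt}, both centers have $\zeta_i=0$ for $i\notin\Ical$. So we need only consider displacements $d=Dd$.

Let $\delta_j=\alpha_j\tg_j^Td/s_j(\xi)$ for the old minorants, so that $\|d\|_B^2=\|d\|^2+\sum_j\delta_j^2$. Along $d$, the old slacks change at relative rate at most $\|d\|_B$, and the new slack at rate at most $\kappa\|d\|_B$. Differentiating \eqref{eq:incr} gives $|\nabla\phi(\xi)^Td|\le3\kappa^2\|d\|_B$. The vector $\nabla\phi(\xi)$ is a subgradient of $\Psi^+$ at $\xi$. Also $-\delta-\log(1-\delta)\ge\delta^2/3$ for $|\delta|\le1/2$, and $\kappa/3\ge\nu/2$. Keeping only the curvature of $\pi$ and of the old logarithmic terms, we obtain
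\[
\Psi^+(\xi+d)-\Psi^+(\xi)\ge-3\kappa^2\|d\|_B+18\kappa^2\|d\|_B^2\qquad\text{for }\|d\|_B\le1/2.
\]
The right side is positive at $\|d\|_B=1/2$ and is never below $-\kappa^2/8$. So the minimum rises by at least $\frac12\log(1+\kappa^2)-\kappa^2/8\ge\kappa^2/3$. A new index does not lower the minimum. Hence $\min\Psi\ge\kappa^2k/3$.

\emph{Proof of (iii).} Condition \eqref{adm1} follows from \eqref{eq:norms}. By \eqref{eq:kkt} and (i),
\[
|u_i^Tv|\le h/2+\nu\|\xi\|/W=h/2+O(h\sqrt{L\nu}),
\]
which gives \eqref{adm2}.

The rule for adding $\ell_j$ implies $-\alpha_j\tilde\ell_j(\xi)\le s_j(\xi)-1+2\eta\kappa$. Since $\ell_j(w)=\tilde\ell_j(\xi)-\tg_j^T\xi$, at the center we have
\[
y'^T(b'-A'w)\le\sum_j(\kappa+\sigma_j)\Big(1-\frac{1-2\eta\kappa}{s_j}\Big)+\tilde v^T\xi.
\]
Here $\tilde v^T\xi=-\pi(\xi)-\frac\nu2\|\xi\|^2$, while $\|\Phi^Tv\|^2/(2\nu)\le\frac\nu2\|\theta\|^2$ by \eqref{eq:kkt} and \eqref{eq:embed}. We also have $\sum_j\sigma_j=\tr(I-B^{-1})\le\log\det B$ and $1-1/x\le\log x$. So the left side of \eqref{adm3} is at most
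\[
\log\det B+\kappa\sum_j\log s_j+3\eta\kappa^2k-\pi(\xi)=\frac32\log\det B-\Psi(\xi)+0.03\kappa^2k.
\]
By \eqref{eq:gram}, \eqref{eq:embed} and (ii), $\log\det B\le\log\det(I+2A'\Phi\Phi^TA'^T)+O(kL^{-11})$. Since $\Psi(\xi)\ge\kappa^2k/3$ and $\kappa^2=L^{-10}$, condition \eqref{adm3} follows.

We may now apply Lemma \ref{lem:outer} as if this batch were appended. It gives $\sum_j\|a'_j\|\le e^{2L}$ and $\|\Phi\|\le e^{O(L)}$. Hence $\|B\|\le e^{O(L)}$, with a constant that does not change during the induction.
\end{proof}

\subsection{Random trial points}

We need a point $\hat w_r$ with $\ell(\hat w_r)\approx\tilde\ell(\theta_r,\zeta_r)$ for the minorants of the next round. We take
\[
\hat w_r=w+\Phi c_r+WU\zeta_r
\]
for a random $c_r\in\br^m$. With $d_r=c_r-S^T\theta_r$,
\begin{equation}\label{eq:mismatch}
\ell(\hat w_r)-\tilde\ell(\theta_r,\zeta_r)=(\Phi^T\gamma)^Td_r.
\end{equation}
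We make $d_r$ almost orthogonal to $E_r$, and rely on randomness in the other directions.

The \emph{pool} is a standard Gaussian matrix $Z\in\br^{m\times N}$, independent of the past, for which $\Phi Z$ is stored. Section \ref{sec:updates} shows how to maintain it. Let $\lambda(r)$ be the largest power of two dividing $r$, and let $r^-=r-\lambda(r)$. Let $T_r=(\Pi_rS^TS\Pi_r)^\dagger$ and $c_0=\theta_0=0$.

\begin{algorithm}[ht]
\caption{Trial point of round $r$}\label{alg:trial}
Let $g_r=\Pi_r(S^T\theta_r-c_{r^-})$ and $p_r=\lceil p(1+g_r^TT_rg_r)\rceil$\;
Let $Z_r$ be the next $p_r$ unused columns of $Z$; if too few remain, the pool is \emph{exhausted}\;
From $\omega_r=0$, repeat $2L^2$ times: $\omega_r\gets\omega_r+p_r^{-1}Z_r^TT_r(g_r-Z_r\omega_r)$\;
Set $c_r=c_{r^-}+Z_r\omega_r$\;
\end{algorithm}

The block $Z_r$ is independent of $E_r$. By (G2), except with probability $e^{-\Omega(p)}$,
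\begin{equation}\label{eq:embedZ}
0.9p_r\|c\|^2\le\|Z_r^Tc\|^2\le1.1p_r\|c\|^2\qquad\text{for all }c\in E_r.
\end{equation}
On $E_r$ the eigenvalues of $T_r$ lie in $[1/2,1]$. So each iteration of line 3 contracts $\Pi_r(g_r-Z_r\omega_r)$ by the factor $0.55$ in the norm defined by $T_r$. Moreover $\|g_r\|^2\le2p_r/p\le 2N$, and $\omega_r$ lies in the range of $Z_r^T\Pi_r$. It follows that
\begin{equation}\label{eq:realize}
\|\Pi_rd_r\|\le e^{-L^2},\qquad\|\omega_r\|^2\le3/p.
\end{equation}

\begin{lemma}\label{lem:random}
Stop the epoch if \eqref{eq:embed} or \eqref{eq:embedZ} fails. Then, with probability at least $9/10$, at most $t/4$ rounds are idle and the pool is not exhausted.
\end{lemma}

\begin{proof}
Let $C(r)$ be the set of positive numbers among $r,r^-,(r^-)^-,\dots$. Then $c_r=\sum_{i\in C(r)}Z_i\omega_i$, and $i\in C(r)$ exactly when $i\le r<i+\lambda(i)$. Also $|C(r)|=O(L)$ and $\sum_{i\le t}\lambda(i)=O(tL)$. Put $\Lambda_r=\Pi_{r+1}-\Pi_r$, with $\Lambda_r=0$ if round $r+1$ does not take place. This projection has rank at most $L^2$. Let $X_0=0$, and for $r\geq1$ let
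\begin{equation}\label{eq:X}
X_r=\max_{i\in C(r)}\|\Lambda_rd_i\|^2\le O(L)\sum_{i\in C(r)}\big(\|\Lambda_rS^T\theta_i\|^2+\|\Lambda_rZ_i\omega_i\|^2\big).
\end{equation}
We first show that $\E\sum_rX_r=o(t)$.

\emph{The terms with $S$.} Both $\Lambda_r$ and $\theta_i$ are determined before $S\Lambda_r$ is observed. By Lemma \ref{lem:inner}(i), $\|\theta_i\|^2=O(tL/\nu)$. So (G1) gives
\[
\E\|\Lambda_rS^T\theta_i\|^2=O\big(L^2\cdot tL/(\nu p)\big)=O(L^{-7}).
\]

\emph{The terms with $Z$.} Fix $i$ and let $e=(I-\Pi_i)Z_i\omega_i$. Then $\Lambda_rZ_i\omega_i=\Lambda_re$ for $r\ge i$. Condition on $S$, on the columns of $Z$ outside $Z_i$, on $\Pi_iZ_i$, and on all queries up to round $i$. These determine $\omega_i$. The vector $e$ is then a centered Gaussian with covariance at most $(3/p)I$.

In the rounds $r+1$ with $i\le r<i+\lambda(i)$, the queries and all decisions depend on $e$ only through two kinds of observations:
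\begin{itemize}
\item[(a)] the vectors $\beta\Phi e+z$, one for each query;
\item[(b)] the vectors $\Lambda_re$.
\end{itemize}
Indeed, the tests in Algorithm \ref{alg:epoch} and the later vectors $g_r$ involve $e$ only through the query points and its projection on the current span.

By (G1), the conditional law of $e$ remains Gaussian, with a covariance $\Sigma\preceq(3/p)I$. An observation of type (a) has information matrix $M=\beta^2\rho^{-2}\Phi^TH\Phi$. It lowers $\tr\Sigma$ by at most $\tr(\Sigma M\Sigma)\le9p^{-2}\tr M$. Since $\tau_j\le1$ and $\sum_j\tau_j=n$, Lemma \ref{lem:outer} gives
\[
\tr M=25\eta^{-2}K\sum_jq_j\tau_j=O(nL^{24}).
\]
An observation of type (b) lowers $\tr\Sigma$ by at most $3L^2/p$. So one round lowers $\tr\Sigma$ by $O(L^{-14})$.

Let $\bar e$ be the conditional mean of $e$ after these rounds. By the law of total variance, $\E\|\bar e\|^2$ equals the expected total decrease of $\tr\Sigma$. Each $\Lambda_re$ has been observed, so it equals $\Lambda_r\bar e$. The $\Lambda_r$ are mutually orthogonal. Therefore
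\[
\E\sum_{r:\,i\in C(r)}\|\Lambda_re\|^2\le\E\|\bar e\|^2=O(\lambda(i)L^{-14}).
\]

Inserting both estimates in \eqref{eq:X} gives $\E\sum_rX_r=O(tL^{-5})$. With probability at least $9/10$ we thus have $\sum_rX_r\le\eta^2t/16$. Assume this from now on.

\emph{Idle rounds.} Let $\gamma$ be a subgradient from round $r+1$. By \eqref{eq:norms}, $\|\Lambda_r\Phi^T\gamma\|\le\|\gamma\|_*$. By Lemma \ref{lem:inner}(iii) and \eqref{eq:embed}, $\|\Phi^T\gamma\|\le e^{O(L)}\|\gamma\|_*$. Then \eqref{eq:mismatch} and \eqref{eq:realize} give
\[
|\ell(\hat w_r)-\tilde\ell(\theta_r,\zeta_r)|\le\big(\sqrt{X_r}+o(1)\big)\|\gamma\|_*.
\]
If $X_r\le\eta^2/4$, every query that fails the first test in Algorithm \ref{alg:epoch} passes the second, and the round is not idle. So at most $t/4$ rounds are idle.

\emph{The pool.} We have
\[
g_r=\Pi_rS^T(\theta_r-\theta_{r^-})-\Pi_{r^-}d_{r^-}-\sum_{j=r^-}^{r-1}\Lambda_jd_{r^-}.
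\]
For these $j$, either $r^-=0$ or $r^-\in C(j)$. Lemma \ref{lem:inner}(i) and \eqref{eq:embed} give
\[
\|g_r\|^2=O\Big(\lambda(r)L/\nu+\sum_{j=r^-}^{r-1}X_j\Big).
\]
Each $j$ occurs for $O(L)$ values of $r$. Hence the total number of columns requested is $O(ptL^{12})\le N$.
\end{proof}

\section{Implementation and total complexity}\label{sec:alg}

We store $A$, $H^{-1}$, $U$, $Z$ and $\Phi Z$. All their dimensions are $\Ot(n)$. At the start of an epoch we compute $w$, $S\Phi^T$, and $tL^2$ noise vectors $z=\rho Uz'$ with standard Gaussian $z'$. This costs $\Ot(\Mcal(n))$. Each product $S\Phi^T\gamma$ then costs $\Ot(nt)$. We show next that all the rounds of an epoch together cost $\Ot(n^2)$.

\subsection{Working set selection}

At each center we need the set $\Jcal=\{i:|u_i^Tv|>h/4\}$, and we cannot afford to form $U^Tv$. By Lemma \ref{lem:inner}(i), $\|U^Tv\|\le h\sqrt t$. At the start of the epoch draw $S'$ as in (G3) and compute $S'U^T$. In each round, $S'^T(S'U^T)v$ costs $\Ot(nt)$ and approximates every entry of $U^Tv$ to within $h/16$. At most $256t$ of the estimates exceed $h/8$ in absolute value. We evaluate these entries exactly and so obtain $\Jcal$.

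The method run with exact sets $\Jcal$ does not depend on $S'$. Hence (G3) and a union bound apply, and the failure probability is $e^{-\Omega(L^2)}$. By Lemma \ref{lem:inner}(ii), the sets $\Jcal$ of one epoch contain $O(t)$ indices in total. We compute each product $u_i^T\gamma$ for these indices once, at total cost $\Ot(nt^2)$.

\subsection{Solving the inner problem by proximal Newton steps}

After an update, the old center is within $O(L)$ of the new optimal value. By Lemma \ref{lem:inner}(i) and \eqref{eq:kkt}, both centers have $\zeta_i=0$ outside the old set $\Jcal$. We restrict $\Psi$ to the $\Ot(t)$ variables $(\theta,\zeta_\Jcal)$ and apply an inexact proximal Newton-type method of the kind studied in \cite{ST}.

At a point $\xi$, let $C=I+\sum_j\alpha_j^2\tg_j\tg_j^T/s_j^2$, restricted to these variables. As a function of the numbers $\log s_j$, the term $\frac12\log\det B$ has gradient $-\sigma$ and Hessian $2(\diag\sigma-P\circ P)\preceq2I$, where $P\succeq0$ has entries $\tilde a_j'^TDB^{-1}D\tilde a'_l$. So the smooth part of $\Psi$ has Hessian at most $4C$. Let $\psi(d)$ be the linearized change of the smooth part plus the exact change of the $\ell_1$ term. For $\|d\|_C\le1/2$ the slacks change by at most a factor of two, and
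\[
\psi(d)+\frac\nu2\|d\|_C^2\le\Psi(\xi+d)-\Psi(\xi)\le\psi(d)+8\|d\|_C^2.
\]

Put $\mathcal Q(d)=\psi(d)+L^2\|d\|_C^2$, and take any step with $\mathcal Q(d)\le\frac12\min\mathcal Q$. Let $\Delta_\Psi=O(L)$ be the current optimality gap. The step has $\|d\|_C<1/2$, since otherwise its multiple of length $1/2$ would lower $\Psi$ by at least $(L^2-8)/4>\Delta_\Psi$. So it lowers $\Psi$ by at least $\frac12|\min\mathcal Q|$.

Let $d'$ be the displacement to the minimizer, shortened to length $1/2$ if it is longer. Then $-\psi(d')$ is at least $\frac\nu2\|d'\|_C^2$ and at least $\min\{\Delta_\Psi,\nu/8\}$. Evaluating $\mathcal Q$ at $\nu d'/(4L^2)$ gives
\[
|\min\mathcal Q|\ge\frac\nu{8L^2}\min\{\Delta_\Psi,\nu/8\}.
\]
Hence $L^{O(1)}$ steps bring us within distance $e^{-L^2}$ of the center.

To compute a step, eliminate $\theta$ from $\mathcal Q$ at cost $\Ot(t^3)$. What remains is a Lasso problem in $\zeta_\Jcal$, whose Hessian is a multiple of
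\[
I+W^2U_\Jcal^TA'^T(I+A'\Phi S^TS\Phi^TA'^T)^{-1}A'U_\Jcal.
\]
By \eqref{eq:embed}, its condition number is at most $1+W^2=\Ot(t)$. So $\Ot(t)$ proximal gradient iterations, of cost $O(t^2)$ each, achieve half of the optimal decrease. One center costs $\Ot(t^3)$, and all the centers of an epoch cost $\Ot(n^2)$.

\begin{remark}\rm
Section \ref{sec:sub} was written for exact centers. At an exact center, $\alpha_j\|\tg_j\|/s_j\le e^{O(L)}$ by Lemma \ref{lem:inner}(iii). Also $1/s_j\le e^{O(L)}$, because $\alpha_j\|\tg_j\|\ge\kappa$. So an error $e^{-L^2}$ in the center changes the slacks, the multipliers and $\|\cdot\|_*$ by relative amounts $e^{-\Omega(L^2)}$, and \eqref{eq:kkt} holds up to an error of that size. Inequalities \eqref{eq:norms} and \eqref{adm1} hold at any point. The remaining estimates have margins of at least $L^{-O(1)}$, which absorb these errors.
\end{remark}

\subsection{Trial points and matrix updates}\label{sec:updates}

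Algorithm \ref{alg:trial} never forms $c_r$, $g_r$ or $T_r$. Let $\Gamma$ have as columns the subgradients seen in the epoch. Then
\[
T_r=\Phi^T\Gamma\,\big((S\Phi^T\Gamma)^TS\Phi^T\Gamma\big)^\dagger\,\Gamma^T\Phi,\qquad
\Gamma^T\Phi g_r=(S\Phi^T\Gamma)^T\theta_r-\Gamma^T(\Phi c_{r^-}).
\]
The pseudoinverse costs $\Ot(t^3)$. Each iteration needs only products of vectors with it, with $\Gamma$ and with the stored block $\Phi Z_r$. Finally $\Phi c_r=\Phi c_{r^-}+(\Phi Z_r)\omega_r$. The cost over an epoch is $\Ot(t^4+nt^2+nN)=\Ot(n^2)$.

Drawing a new pool for each epoch would be too expensive, so we repair the old one. Let $\Pi$ be the last projection $\Pi_r$. Let $\Pi'$ project onto the span of the $\omega_r$, each padded with zeros to lie in $\br^N$. The epoch has depended on $Z$ only through $\Pi Z$ and $Z\Pi'$. By (G1), the remaining block $(I-\Pi)Z(I-\Pi')$ is still standard Gaussian on its subspace. With a fresh standard Gaussian $Z'$, the matrix
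\[
Z^+=Z'+(I-\Pi)(Z-Z')(I-\Pi')
\]
is therefore standard Gaussian and independent of the history. The difference $Z^+-Z$ has rank $\Ot(t)$. Computing $\Phi^T\Gamma$, an orthonormal basis of its range, and the resulting change of $\Phi Z$ costs $\Ot(\Mcal(n))$.

When the batch is appended, we update $H^{-1}$ by the Woodbury formula and replace $U$ by
\[
\big[\,U-(H^+)^{-1}A'^TA'U,\ \ (H^+)^{-1}A'^T\,\big].
\]
We also append $k$ fresh rows to $Z$. These are changes of rank $O(t)$, and they cost $\Ot(\Mcal(n))$, including the change of $\Phi Z$. Each reset rescales one column of $\Phi$ and so changes $\Phi Z$ by rank one. By Lemma \ref{lem:outer} there are $\Ot(n)$ resets in the whole run. We process those of each epoch in groups of at most $t$.

\subsection{Proof of Theorem \ref{th:main}}

By Lemma \ref{lem:reduce} we may work under Assumption \ref{as}. We exclude the following events, each of which has probability $e^{-\Omega(L^2)}$ in any given round:
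\begin{itemize}
\item \eqref{eq:embed} or \eqref{eq:embedZ} fails, or a set $\Jcal$ is found incorrectly;
\item all $L^2$ queries satisfy \eqref{eq:pass}, although its probability is below $1-1/2000$.
\end{itemize}
All batches are then admissible by Lemma \ref{lem:inner}. By Lemma \ref{lem:outer}, they contain $\Ot(n)$ cuts in total.

By Lemmas \ref{lem:random} and \ref{lem:inner}(ii), each epoch accepts a trial point or returns at least $t/2$ cuts, with conditional probability at least $9/10$ up to the excluded events. There can be only $2tL+\Ot(n/t)=\Ot(\sqrt n)$ such epochs. By Azuma's inequality, the loop of Algorithm \ref{alg:outer} ends within $\Ot(\sqrt n)$ epochs, except with probability $e^{-\Omega(L^2)}$. A union bound over these epochs covers the excluded events.

By \eqref{eq:norms}, all queries of an accepting round satisfy \eqref{eq:pass}. So Lemma \ref{lem:descent} applies at every accepted step. A safe triple also stays safe when $H$ grows. At the end, $(\mu,\Delta,H)$ is therefore safe with $\Delta=2(1-\beta)^{2tL}\le\epsilon$. One of the last $L^2$ queries then has $F\le\epsilon$, except with probability $50^{-L^2}$.

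Each epoch makes at most $tL^2$ oracle calls and costs $\Ot(\Mcal(n))$ operations, amortized over the resets. The totals are $\Ot(n)$ calls and $\Ot(\sqrt n\,\Mcal(n))$ operations. \qed

\begin{remark}\rm
The theorem also applies outside continuous optimization. Consider a submodular function on $n$ elements with integer values in $[-M,M]$. Add $2M\sqrt n$ times the distance to $[0,1]^n$ to its Lov\'asz extension, and minimize the sum to within $1/2$ over the ball of radius $\sqrt n$. Projecting onto the cube and choosing the best level set gives an exact minimizer. Up to powers of $\log(nM)$, this takes $n^2$ evaluations and $n^{2.55}$ other operations, compared with $n^2$ and $n^3$ in \cite{LSW}.
\end{remark}

\section{Conclusion}

A global rate that is independent of conditioning does not require quadratic work per gradient. Every Lipschitz convex function on a ball can be minimized to high accuracy with a nearly optimal number of oracle calls and $\Ot(n^{2.55})$ operations. Apart from the products of $n\times n$ and $n\times\sqrt n$ type, the method takes $\Ot(n^{5/2})$ operations. The exponent would thus become $5/2$ if $\Mcal(n)=n^{2+o(1)}$.

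The result is a complexity bound and not a practical solver. The logarithmic factors are large, the memory is $\Ot(n^2)$, and we report no experiments. We leave open the analysis in finite precision, the existence of a deterministic counterpart, and whether the exponent can be brought below $5/2$.

\end{document}
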